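\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\de}{\mathrm{d}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\title[Minimax $L^2$-distance tests for periodic diffusions]{Minimax $L^2$-distance tests for periodic ergodic diffusions, from high to low frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the minimax rates for testing a smooth simple hypothesis on the drift and the diffusion matrix of a $d$-dimensional diffusion, from $n$ observations with step $\Delta_n$. The coefficients are periodic and uniformly elliptic, and the process is stationary on the torus. Under the alternative, the diffusion matrix has H\"older regularity $s>3+d/4$ and the drift has regularity $s-1$. The step may be anywhere in the range $n^{-(4s-d)/(4s+d)}\ll\Delta_n\le\Delta_0$, where $\Delta_0$ is a small constant. For reversible diffusions any fixed step is also allowed. The usual high-frequency rates are attainable if and only if $n\Delta_n^{s+d/4}$ is bounded. Beyond this threshold, testing the diffusion matrix is ill-posed of degree one if $d=1$. If $d\geq2$ it is ill-posed of degree two, even when the drift is known. For $\Delta_n\leq\Delta_0$ the optimal rates are attained by estimating a smoothed form of the $L^2$-distance between Gaussian quasi-likelihoods, with an additional marginal density term when $d=1$.
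\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space, and let $X$ solve
\begin{equation}\label{sde}
\de X_t=b(X_t)\de t+\sigma(X_t)\de W_t
\end{equation}
in $\re^d$. The drift $b$ and the diffusion matrix $c=\sigma\sigma'$ are $\mathbb Z^d$-periodic and $c$ is uniformly elliptic, so that $X$ modulo $\mathbb Z^d$ is ergodic. We observe $X$ at the times $0,\Delta_n,\dots,n\Delta_n$, and we wish to test whether $\theta=(b,c)$ equals a given smooth pair $\theta_0=(b_0,c_0)$.

Against parametric alternatives, the standard tools come from Kessler's Gaussian quasi-likelihood \cite{kess}, which uses two conditional moments of each increment. Likelihood ratio, Wald and Rao type tests are studied in \cite{kituch}. De Gregorio and Iacus \cite{DGI} proposed to use instead the empirical $L^2$-distance between the fitted and the hypothesized quasi-loglikelihoods. For $d=1$ they obtained its limit law and its local power when $n\Delta_n\to\infty$ and $n\Delta_n^p\to0$ for some $p$. They also suggested that the method extends to higher dimension.

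In that theory $p$ only fixes the length of an It\^o--Taylor expansion, and all these tests have the same limiting local power. Three questions therefore become meaningful only when the alternative is not confined to a parametric family. Does a distance between quasi-likelihoods detect departures from $\theta_0$ at the best possible rate? Is a condition on $n\Delta_n^p$ ever intrinsic to the problem? Does the case $d\geq2$ behave like the scalar case?

We answer these questions when $c$ and $b$ range over H\"older balls of orders $s$ and $s-1$, with $s>3+d/4$, and the process is stationary on the torus. Put $a=d\wedge2$ and
\begin{equation}\label{rates}
\rho_c=n^{-\frac{2s}{4s+d}}\vee\Big(\frac{\Delta_n^a}{n}\Big)^{\frac{2s}{4s+d+4a}},\qquad
\rho_b=(n\Delta_n)^{-\frac{2(s-1)}{4s+d-4}}\vee\Big(\frac{\Delta_n}{n}\Big)^{\frac{2(s-1)}{4s+d+4}}.
\end{equation}
Suppose that $n^{-(4s-d)/(4s+d)}\ll\Delta_n\leq\Delta_0$, where $\Delta_0>0$ is small but does not depend on $n$. We prove that $\rho_c$ and $\rho_b$ are the minimax separation rates in $L^2$ for $c$ and for $b$, at every smooth null hypothesis in the interior of the class. Neither reversibility nor isotropy is assumed. Within the class of reversible diffusions, the same rates hold for any fixed step. The answers to the three questions are then as follows.
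\begin{itemize}
\item For $\Delta_n\leq\Delta_0$, a split-sample estimate of a smoothed form of the distance of \cite{DGI} attains both rates if $d\geq2$. Thus two conditional moments suffice, even if $\Delta_n$ does not tend to zero. If $d=1$ we add a marginal density term.
\item The first terms in \eqref{rates}, which are the usual high-frequency rates, can be attained if and only if $n\Delta_n^{p_*}=O(1)$, where $p_*=s+d/4$.
\item Beyond this threshold, the diffusion matrix is ill-posed of degree two if $d\geq2$, and knowing the drift does not help. If $d=1$ the degree is one, and knowing the drift removes the loss altogether.
\end{itemize}

Specification tests for discretely observed diffusions go back to A\"it-Sahalia \cite{ait}, who compared marginal densities. Tests based on the transition law are developed in \cite{hongli,cgt,afp}; see also \cite{mnsy} for general ergodic Markov processes. These works do not give minimax separation rates for the coefficients. Optimal tests are known for the drift of a continuously observed scalar diffusion \cite{brro}, and for the constancy in time of a volatility observed at high frequency \cite{brri}.

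The closest earlier results concern estimation. For $d=1$, the high-frequency rates are found in \cite{hoff,cgr}. Gobet, Hoffmann and Rei\ss\ \cite{ghr} discovered the ill-posedness at a fixed step, of degree one for $c$ and two for $b$. Chorowski \cite{chor} gave a volatility estimator that is optimal both for a fixed step and for a fixed horizon. For $d\geq2$ and generators $\dv(f\nabla)$ with scalar $f$, Hoffmann and Ray \cite{hoffray} obtained minimax rates at high frequency, and Nickl \cite{nickl} obtained consistency and convergence rates at a fixed step. To the best of our knowledge, the testing rates across the transition, and the degree of ill-posedness of a general diffusion matrix, have not been determined before.

Several ideas are borrowed. The lower bounds use Ingster's method of random perturbations \cite{ingsus}, and the form of the rates agrees with that in Gaussian inverse problems \cite{iss}. Our least favourable matrices for $d\geq2$ are divergence free, a case in which the first corrector of periodic homogenization vanishes \cite{blp}. Sample splitting for quadratic functionals is classical \cite{biri}. The main new steps are a global two-sided estimate of the quasi-likelihood distance in terms of the coefficients (Theorem \ref{stab}), and a pointwise perturbation bound for transition densities that is uniform in the step (Lemma \ref{pert}).

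Section \ref{not} lists the notation and the assumptions. Section \ref{ql} studies the distance between quasi-likelihoods. The test and the minimax theorems are in Section \ref{test}, and the rates are discussed in Section \ref{an}. All proofs are given in Section \ref{proofs}.

\section{Notations and assumptions}\label{not}

We use the following conventions.
\begin{itemize}
\item Periodic functions are identified with functions on $\mathbb T^d=\re^d/\mathbb Z^d$. The norm and the inner product of $L^2(\mathbb T^d,\de x)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. H\"older and Sobolev spaces are denoted by $C^t$ and $H^t$.
\item $L_\theta=b\cdot\nabla+\frac12c:\nabla^2$ is the generator, $P_t^\theta$ is the semigroup and $\mu_\theta$ is the invariant density on $\mathbb T^d$. The index $0$ refers to $\theta_0$. The symbol $\delta$ denotes the difference between the values at $\theta$ and at $\theta_0$; for instance $\delta c=c-c_0$.
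\item We write $\Delta=\Delta_n$, and $X_i$ for the observation at time $i\Delta$.
\item The functions $e_j(x)=\cos(2\pi j\cdot x)+\sin(2\pi j\cdot x)$, $j\in\mathbb Z^d$, form an orthonormal basis, and $f_j=\langle f,e_j\rangle$.
\item Let $\tau=\lfloor d/4\rfloor+1$. For $k\geq1$ and $r\in\{0,1,2\}$ we set
\[
\omega_j=(1+|j|^2/k^2)^{-\tau/2},\qquad\lambda_j=4\pi^2\Delta|j|^2,\qquad
\|f\|_{k,r}^2=\sum_j\frac{\omega_j^2\,|f_j|^2}{(1+\lambda_j)^r}.
\]
Since $4\tau>d$, we have $\sum_j\omega_j^4\leq Ck^d$.
\item Constants $C$ may depend on $d,s,R,\theta_0$ and $\bar\Delta=1\vee\sup_n\Delta_n$. They never depend on $n,\Delta,k$ or $\theta$.
\end{itemize}

Our assumptions are the following.
\begin{itemize}
\item[$A_1.$] (Alternatives) $s>3+d/4$, and $\theta$ belongs to the set $\Theta$ of periodic pairs with $\|b\|_{C^{s-1}}\leq R$, $\|c\|_{C^s}\leq R$ and $c\geq R^{-1}I$.
\item[$A_2.$] (Null hypothesis) $b_0$ and $c_0$ are infinitely differentiable and satisfy these three inequalities strictly.
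\item[$A_3.$] (Stationarity) $X_0$ has density $\mu_\theta$ on $[0,1)^d$.
\item[$A_4.$] (Sampling) $\Delta_n$ is bounded and $n\Delta_n^{p_-}\to\infty$, where $p_-=(4s+d)/(4s-d)$.
\end{itemize}
Assumption $A_4$ strengthens $n\Delta_n\to\infty$. We have $p_-<p_*$, and $p_-\to1$ as $s\to\infty$. Note also that $s>\tau+2$.

Two classical facts hold uniformly on $\Theta$.
\begin{itemize}
\item[$F_1.$] For $t\leq\bar\Delta$, the transition density on $\re^d$ lies between $C^{-1}t^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-|x-y|^2/(Ct)}$ (Aronson \cite{aron}).
\item[$F_2.$] Both $\mu_\theta$ and $1/\mu_\theta$ are bounded in $C^{\tau+2}$. On centred functions, $P^\theta_t$ has norm at most $e^{-t/C}$ in $L^2(\mu_\theta)$. From any starting point, the law of $X_t$ modulo $\mathbb Z^d$ is within $Ce^{-t/C}$ of $\mu_\theta$ in total variation.
\end{itemize}
The second follows from the first, Doeblin's argument, Schauder estimates \cite{kry} and the Poincar\'e inequality.

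\section{Preliminaries on the quasi-likelihood function}\label{ql}

Let $\zeta_i=(X_i-X_{i-1})/\sqrt\Delta$ and $Y_i=(\zeta_i,\zeta_i\zeta_i')$. The first two conditional moments form the periodic function
\[
y_\theta(x)=(m_\theta(x),v_\theta(x))=E_\theta[Y_i\mid X_{i-1}=x].
\]
By It\^o's formula,
\begin{equation}\label{euler}
\sup_x|y_\theta(x)-(0,c(x))|\leq C\sqrt\Delta .
\end{equation}
With $V_\theta=v_\theta-m_\theta m_\theta'$, the $i$-th term of the Gaussian contrast is
\[
\mathtt l_i(\theta)=\tfrac12(\zeta_i-m_\theta)'V_\theta^{-1}(\zeta_i-m_\theta)+\tfrac12\log\det V_\theta,
\]
where the functions are evaluated at $X_{i-1}$. Kessler's contrast is an expansion of this expression in powers of $\Delta$. The statistic of \cite{DGI} is the corresponding version of $\sum_i[\mathtt l_i(\hat\theta)-\mathtt l_i(\theta_0)]^2$.

For small $\Delta$, the underlying distance satisfies
\begin{equation}\label{equiv}
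C^{-1}\|\delta y\|^2\leq E_0[\mathtt l_i(\theta)-\mathtt l_i(\theta_0)]^2\leq C\|\delta y\|^2 .
\end{equation}
Indeed, $\mathtt l_i(\theta)$ is a quadratic polynomial in $\zeta_i$. By \eqref{euler}, its coefficients depend in a bi-Lipschitz way on $y_\theta(X_{i-1})$. By $F_1$, the conditional $L^2$-norm of such a polynomial is equivalent to the norm of its coefficients.

Our first theorem identifies what this distance measures. It is global on $\Theta$, and it contains no discretization error.

\begin{theorem}\label{stab}
Assume $A_1$ and $A_2$. There is $\Delta_0\in(0,1]$, depending only on $d,s,R$ and $\theta_0$, such that for all $\Delta\leq\Delta_0$, $k\geq1$ and $\theta\in\Theta$,
\begin{equation}\label{eqstab}
C^{-1}\|\delta y\|_{k,0}\leq\sqrt\Delta\,\|\delta b\|_{k,2}+\|\delta c\|_{k,2}\leq C\|\delta y\|_{k,0}.
\end{equation}
\end{theorem}

Letting $k\to\infty$ and using \eqref{equiv}, we obtain, for small $\Delta$,
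\begin{equation}\label{symbol}
E_0[\mathtt l_i(\theta)-\mathtt l_i(\theta_0)]^2\asymp\sum_j\frac{\Delta|\delta b_j|^2+|\delta c_j|^2}{(1+\Delta|j|^2)^2}.
\end{equation}

\section{Test statistics}\label{test}

We consider the problem
\[
H_0:\theta=\theta_0\quad\text{vs}\quad H_1:\theta\in\Theta\setminus\{\theta_0\}.
\]
In view of \eqref{equiv}, we estimate a smoothed norm of $\delta y$. Let $\tilde y_0$ be any periodic function with $\sup|\tilde y_0-y_0|\leq n^{-1/2}$. One may take $y_0$ itself. If $n\Delta_n^p\to0$ for some $p$, an It\^o--Taylor polynomial of large enough fixed order will do for large $n$.

Let $n'=\lfloor n/3\rfloor$, $I_1=\{1,\dots,n'\}$ and $I_2=\{2n'+1,\dots,3n'\}$. For $l=1,2$ put
\[
\hat y_j^{(l)}=\frac1{n'}\sum_{i\in I_l}e_j(X_{i-1})\{Y_i-\tilde y_0(X_{i-1})\},\qquad
\hat\mu_j^{(l)}=\frac1{n'}\sum_{i\in I_l}e_j(X_{i-1})-\langle\mu_0,e_j\rangle,
\]
and define
\begin{equation}\label{stat}
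T_n(k)=\frac n{k^{d/2}}\sum_{|j|\leq n}\omega_j^2\Big\{\hat y_j^{(1)}\cdot\hat y_j^{(2)}+\mathbf 1_{\{d=1\}}\frac{\lambda_j}{1+\lambda_j}\hat\mu_j^{(1)}\hat\mu_j^{(2)}\Big\}.
\end{equation}
We use three resolution levels,
\[
k_0=n^{2/(4s+d)},\qquad k_c=\rho_c^{-1/s},\qquad k_b=\rho_b^{-1/(s-1)},
\]
and we set $T_n=\max\{T_n(k_0),T_n(k_c),T_n(k_b)\}$. The test rejects $H_0$ when $T_n$ exceeds its $(1-\alpha)$-quantile $t_{n,\alpha}$ under $H_0$. It has level $\alpha$ for every $n$. Since $H_0$ is simple, the quantile can be obtained by simulation.

\begin{theorem}\label{upper}
Assume $A_1$--$A_4$ and $\Delta_n\leq\Delta_0$. For all $\alpha,\beta\in(0,1)$ there is $M<\infty$ such that, for all large $n$, the test has power at least $1-\beta$ at every $\theta\in\Theta$ with
\[
\|c-c_0\|\geq M\rho_c\qquad\text{or}\qquad\|b-b_0\|\geq M\rho_b .
\]
If $d=1$, the same is true at every $\theta\in\Theta$ with $b=b_0$ and $\|c-c_0\|\geq Mn^{-2s/(4s+1)}$.
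\end{theorem}

No test improves on $\rho_c$ or $\rho_b$, whatever use it makes of the exact likelihood.

\begin{theorem}\label{lower}
Assume $A_1$--$A_4$. For all $\alpha,\beta\in(0,1)$ there is $M<\infty$ with the following property. For all large $n$ and every test of level $\alpha$ based on $X_0,\dots,X_n$, there are $(b_1,c_1)$ and $(b_2,c_2)$ in $\Theta$, with
\[
\|c_1-c_0\|\geq\rho_c/M,\qquad\|b_2-b_0\|\geq\rho_b/M,
\]
at both of which the power is at most $\alpha+\beta$. If $d\geq2$, one can take $b_1=b_0$ and $c_2=c_0$.
\end{theorem}

The bound $\Delta_n\leq\Delta_0$ can be removed for reversible diffusions. Let $\Theta_{\rm rev}$ be the set of $\theta\in\Theta$ for which $L_\theta$ is symmetric in $L^2(\mathbb T^d,\mu_\theta)$.

\begin{theorem}\label{rev}
Assume $A_1$--$A_3$, let $\theta_0\in\Theta_{\rm rev}$, and let $\Delta>0$ be arbitrary and fixed. Then the minimax separation rates over $\Theta_{\rm rev}$ are
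\[
n^{-2s/(4s+d+4a)}\ \text{ for }c,\qquad n^{-2(s-1)/(4s+d+4)}\ \text{ for }b .
\]
More precisely, the first assertions of Theorems \ref{upper} and \ref{lower} hold with $\Theta_{\rm rev}$ in place of $\Theta$. In the test, $Y_i$ is replaced by $(u_1(X_i),\dots,u_N(X_i))$, for suitable eigenfunctions $u_1,\dots,u_N$ of $L_0$.
\end{theorem}

\begin{remark}
Eigenfunctions are used for inference in \cite{kesssor,ghr}. Recovering an elliptic operator from sufficiently many solutions and their derivatives is the idea of \cite{baluhl}. The density term in \eqref{stat} is a weighted relative of the statistic of \cite{ait}.
\end{remark}

\section{Analysis of the rates}\label{an}

Both maxima in \eqref{rates} change branch at $n\Delta^{p_*}=1$. In each of them, the ratio of the second term to the first is a positive power of $n\Delta^{p_*}$. Under the assumptions of Theorem \ref{upper}, the first terms are therefore attainable exactly when $n\Delta_n^{p_*}=O(1)$. The rates are collected below.
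\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|cc}
&n\Delta^{p_*}\leq1&n\Delta^{p_*}\geq1\\\hline
c,\ d=1&n^{-2s/(4s+1)}&(\Delta/n)^{2s/(4s+5)}\\
c,\ d\geq2&n^{-2s/(4s+d)}&(\Delta^2/n)^{2s/(4s+d+8)}\\
b&(n\Delta)^{-2(s-1)/(4s+d-4)}&(\Delta/n)^{2(s-1)/(4s+d+4)}
\end{array}
\]

For given $n$, the critical step $\Delta=n^{-1/p_*}$ minimizes $\rho_c$ and $\rho_b$ simultaneously. For example, let $d=2$ and $s=4$. The critical step is $n^{-2/9}$, and it gives $(\rho_c,\rho_b)=(n^{-4/9},n^{-1/3})$. A fixed step gives $(n^{-4/13},n^{-3/11})$.

The role of the dimension can be described informally. By \eqref{symbol}, the quasi-likelihood damps an oscillation of $c$ at frequency $k\gg\Delta^{-1/2}$ by the factor $(k^2\Delta)^{-1}$. If $d=1$, the function $(c\mu_\theta)'-2b\mu_\theta$ is constant. The oscillation must then reappear in $\mu_\theta$ or in $b$, where it is easier to see. If $d\geq2$, one can add to $c\mu_\theta$ a symmetric divergence-free matrix field, which changes neither $b$ nor $\mu_\theta$.

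The test uses the value of $s$, and we have not tried to optimize the condition $s>3+d/4$. We make no claim for horizons too short for $A_4$. For non-reversible models with $\Delta>\Delta_0$ we prove only the lower bound.

\section{Proofs}\label{proofs}

We begin with the norms that are dual to $\|\cdot\|_{k,r}$. Let
\[
N_0(\phi)^2=\sum_{|\gamma|\leq\tau}k^{-2|\gamma|}\|\partial^\gamma\phi\|^2,\qquad N_r(\phi)^2=\sum_{i=0}^r\Delta^iN_0(\nabla^i\phi)^2 .
\]
By Parseval's identity, $\|f\|_{k,r}\asymp\sup\{\langle f,\phi\rangle:N_r(\phi)\leq1\}$, uniformly in $k$ and $\Delta$. Leibniz's rule and duality then give
\begin{equation}\label{mult}
\|gf\|_{k,r}\leq C\|g\|_{C^{\tau+r}}\|f\|_{k,r}.
\end{equation}

\begin{lemma}\label{semi}
Let $F(u)$, $u\in[0,1]$, be a continuously differentiable curve in $L^2(\mathbb T^d)$, and put $\mathcal IF(t)=\int_0^tP^\theta_{\Delta(t-u)}F(u)\de u$. If $\Delta\leq1/C$, then for $t\leq1$
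\begin{align}
\|\mathcal IF(t)\|_{k,0}&\leq C\sup_u\big(\|F(u)\|_{k,2}+\|\partial_uF(u)\|_{k,2}\big),\label{E1}\\
\|\mathcal IF(t)\|_{k,0}&\leq C\sup_u\|F(u)\|_{k,1}.\label{E2}
\end{align}
If moreover $F$ does not depend on $u$, then
\begin{equation}\label{E3}
\|F\|_{k,2}\leq C\|\mathcal IF(1)\|_{k,0}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L^*$ be the adjoint of $L_\theta$ in $L^2(\de x)$. Its coefficients are bounded in $C^\tau$. We consider it on the complex Hilbert space $(H^\tau,N_0)$, with domain $H^{\tau+2}$. For $|\gamma|\leq\tau$,
\begin{equation}\label{comm}
\partial^\gamma L^*\phi=\tfrac12\dv(c\nabla\partial^\gamma\phi)+r_\gamma,\qquad k^{-|\gamma|}\|r_\gamma\|\leq C\{N_0(\phi)+N_0(\nabla\phi)\},
\end{equation}
because $r_\gamma$ involves derivatives of $\phi$ of order at most $|\gamma|+1$, with bounded coefficients. Let $(\cdot,\cdot)$ be the inner product associated with $N_0$. Then
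\begin{align*}
-\operatorname{Re}(L^*\phi,\phi)&\geq C^{-1}N_0(\nabla\phi)^2-CN_0(\phi)^2,\\
|\operatorname{Im}(L^*\phi,\phi)|&\leq C\{N_0(\phi)+N_0(\nabla\phi)\}N_0(\phi).
\end{align*}
Put $G=\Delta L^*$ and $\mathcal S_v=\{z:|\operatorname{Im}z|\leq v-\operatorname{Re}z\}$. The numerical range of $G$ lies in $\mathcal S_{C\Delta}$, hence in $\mathcal S_{1/4}$ for small $\Delta$. By elliptic theory, large positive numbers belong to the resolvent set of $G$. Therefore
\begin{equation}\label{res}
\|(z-G)^{-1}\|\leq1/\operatorname{dist}(z,\mathcal S_{1/4}),\qquad z\notin\mathcal S_{1/4}.
\end{equation}
The $H^2$-estimate for $\dv(c\nabla)$, applied in \eqref{comm}, gives
\begin{equation}\label{ell}
N_2(\phi)\asymp N_0(\phi)+N_0(G\phi).
\end{equation}

Let $\phi_u=e^{uG}\phi$ and $\Phi_u=\int_0^u\phi_w\de w$. The bound on the real part yields
\[
\sup_{u\leq1}N_0(\phi_u)^2+\int_0^1N_1(\phi_u)^2\de u\leq CN_0(\phi)^2 .
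\]
Since $G\Phi_u=\phi_u-\phi$, \eqref{ell} gives $N_2(\Phi_u)\leq CN_0(\phi)$. Now
\[
\langle\mathcal IF(t),\phi\rangle=\int_0^t\langle F(t-u),\phi_u\rangle\de u=\langle F(0),\Phi_t\rangle+\int_0^t\langle(\partial_uF)(t-u),\Phi_u\rangle\de u .
\]
The first expression proves \eqref{E2}, and the second proves \eqref{E1}.

The function $\chi(z)=z/\{(e^z-1)(1-z)\}$ is holomorphic near $\mathcal S_{1/2}$, and $\chi(z)=1+O(1/|z|)$ at infinity in this sector. By \eqref{res}, the Cauchy integral of $(\chi(z)-1)(z-G)^{-1}$ along $\partial\mathcal S_{1/2}$ converges absolutely. Thus $\|\chi(G)\|\leq C$. Given a smooth $\psi$, take $\phi=\chi(G)(1-G)\psi$. Then $\Phi_1=\psi$ and $N_0(\phi)\leq CN_2(\psi)$. For constant $F$ we get $\langle F,\psi\rangle=\langle\mathcal IF(1),\phi\rangle$, which proves \eqref{E3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
Let $m_\theta(u,x)$ and $v_\theta(u,x)$ be the first two moments of $(X_{u\Delta}-x)/\sqrt\Delta$ for the diffusion started at $x$. They vanish at $u=0$, and their values at $u=1$ form $y_\theta$. The backward Kolmogorov equation, applied to the functions $x_i$ and $x_ix_l$, gives
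\[
\partial_um_\theta=\Delta L_\theta m_\theta+\sqrt\Delta\,b,\qquad\partial_uv_\theta=\Delta L_\theta v_\theta+c+B_\theta m_\theta,
\]
where
\[
(B_\theta m)_{il}=\sqrt\Delta\,\{b_im_l+b_lm_i+(c\nabla m_l)_i+(c\nabla m_i)_l\}.
\]
By \eqref{mult}, $\|B_\theta f\|_{k,1}\leq C\|f\|_{k,0}$. Subtracting the equations for $\theta_0$, we find
\[
\delta m=\mathcal I(\sqrt\Delta\,\delta b+F_1),\qquad\delta v=\mathcal I(\delta c+B_\theta\delta m+F_2),
\]
with $F_1=\Delta(L_\theta-L_0)m_0$ and $F_2=\Delta(L_\theta-L_0)v_0+(B_\theta-B_0)m_0$.

By $A_2$, the functions $m_0/\sqrt\Delta$ and $v_0$ and their $u$-derivatives are bounded in every $C^t$, uniformly in $u,\Delta\leq1$. Hence $F_1$, $F_2$ and their $u$-derivatives are linear in $(\sqrt\Delta\,\delta b,\delta c)$, with coefficients that are $O(\sqrt\Delta)$ in $C^{\tau+2}$. Let $E$ denote the middle term of \eqref{eqstab}. By \eqref{mult} and \eqref{E1}, $\|\mathcal IF_l(t)\|_{k,0}\leq C\sqrt\Delta E$ for $l=1,2$. Lemma \ref{semi} now gives, in turn,
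\begin{align*}
\sqrt\Delta\|\delta b\|_{k,2}&\leq C\|\delta m(1)\|_{k,0}+C\sqrt\Delta E,\\
\sup_u\|\delta m(u)\|_{k,0}&\leq C\sqrt\Delta\|\delta b\|_{k,2}+C\sqrt\Delta E,\\
\|\delta c\|_{k,2}&\leq C\|\delta v(1)\|_{k,0}+C\sup_u\|\delta m(u)\|_{k,0}+C\sqrt\Delta E .
\end{align*}
Thus $E\leq C\|\delta y\|_{k,0}+C\sqrt\Delta E$, and the last term is absorbed when $\Delta_0$ is small. The left inequality in \eqref{eqstab} follows from the same representations, \eqref{E1} and \eqref{E2}.
\end{proof}

The next lemma contains what is specific to dimension one. We set
\[
D_k=\|\delta y\|_{k,0}+\mathbf 1_{\{d=1\}}\|\sqrt\Delta\,\delta\mu'\|_{k,1}.
\]

\begin{lemma}\label{one}
Let $d=1$.
\begin{itemize}
\item[(i)] If the right inequality in \eqref{eqstab} holds, then $\|\delta c\|_{k,1}\leq CD_k$. If in addition $b=b_0$, then $\|\delta c\|_{k,0}\leq CD_k$.
\item[(ii)] If $F$ is a trigonometric polynomial and $f=F'$, then
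\[
\operatorname{Var}_\theta\sum_{i\in I_l}f(X_{i-1})\leq Cn(\|f\|^2+\Delta^{-1}\|F\|^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $(c\mu_\theta)'-2b\mu_\theta$ is constant. Therefore
\[
(\mu_\theta\delta c)'=2\mu_\theta\delta b+2b_0\delta\mu-(c_0\delta\mu)'+\text{const}.
\]
The constant only removes the mean of the other terms, which does not increase any of our norms. Since $\delta\mu$ has mean zero, $\|\delta\mu\|_{k,r}\leq\|\delta\mu'\|_{k,r}$. We also have $\|g\|_{k,r-1}^2=\|g\|_{k,r}^2+\|\sqrt\Delta\,g'\|_{k,r}^2$. Applying this to $g=\mu_\theta\delta c$ and using \eqref{mult}, we get for $r=1,2$
\[
\|\delta c\|_{k,r-1}\leq C\big(\|\delta c\|_{k,r}+\sqrt\Delta\|\delta b\|_{k,r}+\|\sqrt\Delta\,\delta\mu'\|_{k,1}\big).
\]
Take first $r=2$ and then $r=1$.

(ii) Let $\bar f=f-\int f\mu_\theta$. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu_\theta)$, and $P_t^\dagger$ for the adjoint of $P_t=P_t^\theta$ in this space. The covariance at time lag $t$ is at most $\|P_{t/2}\bar f\|_\mu\|P^\dagger_{t/2}\bar f\|_\mu$ in absolute value, and both factors decrease in $t$. The sum of the covariances over positive lags is therefore at most
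\[
\Delta^{-1}\int_0^\infty\big(\|P_t\bar f\|_\mu^2+\|P_t^\dagger\bar f\|_\mu^2\big)\de t .
\]
Let $g$ be the centred solution of $L_\theta g=\bar f$, and let $\mathcal E(g)=\frac12\int c\,g'^2\mu_\theta$. Then $\mathcal E(g)=\int F(g\mu_\theta)'$, so that $\mathcal E(g)\leq C\|F\|^2$. The operator $L_\theta$ differs from its symmetric part by a bounded first order term. Hence $g_t=P_tg$ satisfies
\[
\frac{\de}{\de t}\mathcal E(g_t)\leq-\|\partial_tg_t\|_\mu^2+C\mathcal E(g_t),\qquad\int_0^\infty\mathcal E(g_t)\de t=\tfrac12\|g\|_\mu^2\leq C\mathcal E(g).
\]
As $\partial_tg_t=P_t\bar f$, this gives $\int_0^\infty\|P_t\bar f\|_\mu^2\de t\leq C\|F\|^2$. The same argument applies to $P_t^\dagger$.
\end{proof}

Put $\nu_k=k^{d/2}/n$. The three resolution levels solve
\begin{equation}\label{levels}
\nu_{k_0}=k_0^{-2s},\qquad(1\vee k_c^2\Delta)^a\nu_{k_c}=k_c^{-2s},\qquad\Delta^{-1}(1\vee k_b^2\Delta)^2\nu_{k_b}=k_b^{2-2s}.
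\end{equation}
They tend to infinity, and $k_b,k_c\leq k_0\leq\sqrt n$. Assumption $A_4$ says that
\begin{equation}\label{hor}
k_0^d/(n\Delta)\to0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $k\in\{k_0,k_b,k_c\}$. Let $Z^{(l)}$ be the vector with entries $\omega_j\hat y_j^{(l)}$, $|j|\leq n$. If $d=1$, we append the entries $\omega_j\{\lambda_j/(1+\lambda_j)\}^{1/2}\hat\mu_j^{(l)}$. Then $\nu_kT_n(k)=Z^{(1)}\cdot Z^{(2)}$. The two vectors have the same law. Let $z_k$ be their mean, and let $S_k$ be the Hilbert--Schmidt norm of their covariance matrix.

By $F_2$, their joint law is within $Ce^{-n'\Delta/C}=o(1)$ of the product law in total variation. We may therefore treat them as independent. Then
\begin{equation}\label{cheb}
E_\theta[Z^{(1)}\cdot Z^{(2)}]=|z_k|^2,\qquad\operatorname{Var}_\theta[Z^{(1)}\cdot Z^{(2)}]\leq S_k^2+2S_k|z_k|^2 .
\end{equation}

\emph{The mean.} Let $w=y_\theta-\tilde y_0$. The mean of $\hat y^{(l)}_j$ is $(\mu_\theta w)_j$. For $|j|>n$ we have $\omega_j\leq k/n\leq n^{-1/2}$. Together with \eqref{mult}, this gives
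\begin{equation}\label{signal}
D_k\leq C(|z_k|+n^{-1/2}).
\end{equation}

\emph{The covariance.} For a vector-valued trigonometric polynomial $\phi$, write
\[
\phi(X_{i-1})\cdot\{Y_i-\tilde y_0(X_{i-1})\}=\phi(X_{i-1})\cdot\{Y_i-y_\theta(X_{i-1})\}+(\phi\cdot w)(X_{i-1}).
\]
The first terms on the right are martingale differences, and their sum has variance at most $Cn\|\phi\|^2$. By $F_2$, the sum of the second terms has variance at most $Cn\Delta^{-1}\|\phi\cdot w\|^2$.

Let $\Omega=\operatorname{diag}(\omega_j)$, and let $Q$ be the matrix of multiplication by $1+|w|^2/\Delta$. We have shown that the covariance of the $\hat y$-part is bounded by $Cn^{-1}\Omega Q\Omega$ as a quadratic form. By Lemma \ref{one}(ii), the covariance of the $\hat\mu$-part is bounded by $Cn^{-1}\Omega^2$. Since $\sum_{i,j}\omega_i^2\omega_j^2Q_{ij}^2\leq\sum_j\omega_j^4\|Qe_j\|^2$ and $|e_j|\leq\sqrt2$,
\[
S_k\leq C\nu_k\big(1+\Delta^{-1}\|w\|_{L^4}^2\big).
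\]
Let $\Pi$ be the de la Vall\'ee Poussin operator of order $\lceil k_0\rceil$. By \eqref{euler} and Jackson's inequality, $\sup|\delta y-\Pi\delta y|\leq C(\sqrt\Delta+k_0^{-s})$. By Nikolskii's inequality, $\|\Pi\delta y\|_{L^4}\leq Ck_0^{d/4}\|\delta y\|_{k_0,0}$. For large $n$, \eqref{hor} gives $k_0^{-2s}=\nu_{k_0}\leq\Delta$. Using \eqref{signal}, we conclude that
\begin{equation}\label{noise}
S_k\leq C\nu_k\Big(1+\frac{k_0^d}{n\Delta}\,\frac{|z_{k_0}|^2}{\nu_{k_0}}\Big).
\end{equation}

\emph{Critical value and power.} Under $H_0$ we have $|z_k|^2\leq C/n$. By \eqref{cheb} and \eqref{noise}, $t_{n,\alpha}$ is bounded above for large $n$.

Let $M_1$ be a large constant. If $|z_{k_0}|^2\geq M_1\nu_{k_0}$, then $S_{k_0}\leq(C/M_1+o(1))|z_{k_0}|^2$ by \eqref{hor} and \eqref{noise}. Otherwise $S_k\leq2C\nu_k$ for all three levels and all large $n$. In both cases, Chebyshev's inequality shows that the power is at least $1-C/M_1-o(1)$ as soon as $|z_k|^2\geq M_1\nu_k$ for one of the levels. Choose $M_1$ so that this is at least $1-\beta$ for large $n$.

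Suppose finally that $|z_k|^2<M_1\nu_k$ for all three levels. Then $D_k\leq C(M_1\nu_k)^{1/2}$ by \eqref{signal}. Splitting the Fourier series at $|j|=k$ gives, for $f\in C^t$,
\[
\|f\|\leq C(1\vee k^2\Delta)^{r/2}\|f\|_{k,r}+Ck^{-t}\|f\|_{C^t}.
\]
Theorem \ref{stab} and Lemma \ref{one}(i) give $\|\delta c\|_{k,a}+\sqrt\Delta\|\delta b\|_{k,2}\leq CD_k$. Using $k_c$ for $\delta c$ and $k_b$ for $\delta b$, we obtain from \eqref{levels}
\[
\|\delta c\|\leq CM_1^{1/2}\rho_c,\qquad\|\delta b\|\leq CM_1^{1/2}\rho_b .
\]
If $d=1$ and $b=b_0$, we use $k_0$ and $r=0$, and obtain $\|\delta c\|\leq CM_1^{1/2}k_0^{-s}$. The theorem follows with $M>CM_1^{1/2}$.
\end{proof}

We turn to the lower bounds and first construct the alternatives. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ that is orthogonal to all polynomials of degree at most two. We use three matrix fields $A$; entries that are not listed are zero.
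\begin{itemize}
\item[(I)] $A=\psi I$.
\item[(II)] For $d\geq2$: $A_{11}=\partial_2^2\psi$, $A_{22}=\partial_1^2\psi$, $A_{12}=A_{21}=-\partial_1\partial_2\psi$. This field is symmetric and divergence free.
\item[(III)] For $d\geq2$: $A_{12}=-A_{21}=\psi$.
\end{itemize}
Let $h=h_n\to0$ be the inverse of an integer. Divide $[0,1)^d$ into $K=h^{-d}$ cubes of side $h$, with lower corners $x_l$. Let $\varepsilon=\vartheta h^s$, where $\vartheta\in(0,1)$ is small. For $\xi\in[-1,1]^K$ define, by periodic extension,
\[
A_\xi(x)=\varepsilon\sum_{l=1}^K\xi_lA\Big(\frac{x-x_l}h\Big),\qquad L_\xi=L_0+\frac1{2\mu_0}\dv(A_\xi\nabla).
\]
By $A_2$, the coefficients $(b_\xi,c_\xi)$ of $L_\xi$ belong to $\Theta$ if $\vartheta$ is small. The invariant density is $\mu_0$ for every $\xi$. In case (II) $b_\xi=b_0$, and in case (III) $c_\xi=c_0$. If $|\xi|^2\geq K/4$, then
\begin{equation}\label{sep}
\|c_\xi-c_0\|\geq\vartheta h^s/C\ \text{ in (I), (II)},\qquad\|b_\xi-b_0\|\geq\vartheta h^{s-1}/C\ \text{ in (I), (III)}.
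\end{equation}

Let $q_t^\xi(x,y)$ be the transition density on $\re^d$ with respect to $\mu_0(y)\de y$. Let $\varrho$ be the distance of the Riemannian metric $c_0^{-1}$ on $\re^d$, and put
\[
g_t^\kappa(x,y)=t^{-d/2}\exp\{-\kappa\varrho^2(x,y)/(2t)\}.
\]
The triangle inequality gives
\begin{equation}\label{tri}
\frac{\varrho^2(x,z)}u+\frac{\varrho^2(z,y)}v\geq\frac{\varrho^2(x,y)}{u+v}.
\end{equation}
Consequently, for $0<\kappa<\kappa'$ and $u\leq t/2$,
\begin{equation}\label{conv}
g_u^{\kappa'}(x,z)\,g_{t-u}^{\kappa'}(z,y)\leq Cu^{-d/2}e^{-|x-z|^2/(Cu)}\,g_t^\kappa(x,y).
\end{equation}
From now on constants may depend on such exponents, but not on $\xi$, $h$ or $\vartheta$.

\begin{lemma}\label{heat}
Let $0<\kappa<1$. For large $n$, all $\xi$ and all $t\leq\bar\Delta$,
\[
|\nabla_x^iq_t^\xi(x,y)|+|\nabla_y^iq_t^\xi(x,y)|\leq Ct^{-i/2}g_t^\kappa(x,y)
\]
for $0\leq i\leq4$, and also for $i=5$ in case {\rm(II)}. Moreover $q_t^0\geq C^{-1}g_t^{5/4}$.
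\end{lemma}

\begin{proof}
Fix a small $\iota>0$. Mollifying $\varrho(x,\cdot)$ at a small multiple of $\sqrt t$ gives a function $f$ with
\[
|f-\varrho(x,\cdot)|\leq C\sqrt t,\qquad|L_\xi f|\leq C/\sqrt t,\qquad\nabla f'c_\xi\nabla f\leq1+\iota
\]
for large $n$, because $c_\xi\to c_0$ uniformly. The exponential martingale inequality for $f(X)$ yields
\[
E_x\exp\big\{\varrho^2(x,X_t)/(2(1+2\iota)t)\big\}\leq C .
\]
We apply this at time $(1-\iota)t$ and use $F_1$ for the remaining time $\iota t$. The Chapman--Kolmogorov equation and \eqref{tri} give the case $i=0$, with $1/\kappa=1+O(\iota)$.

In $x$, the kernel solves the heat equation of $L_\xi$. In $y$, it solves that of the adjoint of $L_\xi$ in $L^2(\mu_0)$. This adjoint has the same form, with $A_\xi$ transposed and $b_0$ replaced by another smooth drift. The coefficients of both equations are bounded in $C^{s-1}$, and in $C^s$ in case (II). As $s>3$, the interior Schauder estimates \cite{kry} on $[t/2,t]$ times a ball of radius $\sqrt t$ give the derivative bounds, with an arbitrarily small loss in $\kappa$.

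For the lower bound, consider first the Brownian motion of the periodic metric $c_0^{-1}$, whose Ricci curvature is bounded. By the Li--Yau inequality \cite{liyau}, for every $\kappa>1$ the positive solutions of its heat equation satisfy
\[
w(t_1,x)\leq C(t_2/t_1)^{\kappa d/2}\exp\Big\{\frac{\kappa\varrho^2(x,y)}{2(t_2-t_1)}\Big\}w(t_2,y),\qquad0<t_1<t_2\leq\bar\Delta .
\]
Take $t_1=\iota t$ and $t_2=t$, and use $F_1$ on the diagonal. It follows that its heat kernel is at least $C^{-1}g_t^\kappa$, for every $\kappa>1$.

The generator $L_0$ differs from that of this Brownian motion by a bounded drift, so the Girsanov density has bounded moments of all orders. By H\"older's inequality, under $\theta_0$ the probability that $|X_{(1-\iota)t}-y|\leq\sqrt t$, starting from $x$, is at least $C^{-1}\exp\{-5\varrho^2(x,y)/(8t)\}$ if $\iota$ is small. The lower bound in $F_1$ for the remaining time completes the proof.
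\end{proof}

Let $r=2$ in case (II) and $r=1$ otherwise, and put
\[
\eta=\varepsilon\,(1\wedge h/\sqrt\Delta)^r,\qquad w_l(x)=\sum_{\mathcal Q}\big(1+\operatorname{dist}(x,\mathcal Q)/h\big)^{-d-1},
\]
where $\mathcal Q$ runs over the integer translates of the $l$-th cube. Note that $\sum_lw_l\leq C$ and $\int_{\mathbb T^d}w_l\leq Ch^d$.

\begin{lemma}\label{pert}
For large $n$ and all $\xi,\tilde\xi$,
\begin{align}
|q_\Delta^\xi-q_\Delta^{\tilde\xi}|(x,y)&\leq C\eta\,g_\Delta^{3/4}(x,y)\sum_l|\xi_l-\tilde\xi_l|\{w_l(x)+w_l(y)\},\label{P1}\\
|q_\Delta^\xi+q_\Delta^{-\xi}-2q_\Delta^0|(x,y)&\leq C\varepsilon^2h^{-1}g_\Delta^{3/4}(x,y).\label{P2}
\end{align}
\end{lemma}

\begin{proof}
Duhamel's formula reads
\begin{equation}\label{duh}
(q_t^\xi-q_t^{\tilde\xi})(x,y)=-\frac12\int_0^t\!\int_{\re^d}\nabla_zq_u^{\tilde\xi}(x,z)'\,A_{\xi-\tilde\xi}(z)\,\nabla_zq_{t-u}^\xi(z,y)\,\de z\,\de u .
\end{equation}
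Take $t=\Delta$, and consider the contribution of one cube $\mathcal Q$ and of the times $u\leq\Delta/2$. The field $A_{\xi-\tilde\xi}$ is integrated against
\[
F_u(z)=\nabla_zq_u^{\tilde\xi}(x,z)\otimes\nabla_zq^\xi_{\Delta-u}(z,y).
\]
In case (II) the field is divergence free. An integration by parts then allows us to take instead
\[
F_u(z)=-q_u^{\tilde\xi}(x,z)\,\nabla_z^2q^\xi_{\Delta-u}(z,y).
\]
In every case, Lemma \ref{heat} and \eqref{conv} give, for $0\leq i\leq3$,
\[
|\nabla^iF_u(z)|\leq Cu^{-1}(u/\Delta)^{r/2}\,u^{-(d+i)/2}e^{-|x-z|^2/(Cu)}\,g_\Delta^{3/4}(x,y).
\]

Let $\ell=\operatorname{dist}(x,\mathcal Q)/h$. We omit the common factor $C\varepsilon|\xi_l-\tilde\xi_l|g_\Delta^{3/4}(x,y)$. For $u\leq h^2$ we use $i=0$ and obtain
\[
e^{-\ell^2/C}\int_0^{h^2\wedge\Delta}(u/\Delta)^{r/2}\frac{\de u}u\leq C(1\wedge h/\sqrt\Delta)^re^{-\ell^2/C}.
\]
For $h^2<u\leq\Delta/2$ we subtract from $F_u$ its Taylor polynomial of degree two on $\mathcal Q$, which does not change the integral. Using $i=3$ and substituting $u=h^2v$, we obtain
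\[
(h/\sqrt\Delta)^r\int_1^\infty v^{-(d+3-r)/2}e^{-\ell^2/(Cv)}\frac{\de v}v\leq C(h/\sqrt\Delta)^r(1+\ell)^{-d-1}.
\]
This range of $u$ is empty unless $h<\sqrt\Delta$. Summing over the cubes gives the terms $w_l(x)$ in \eqref{P1}. The times $u>\Delta/2$ give the terms $w_l(y)$ in the same way, with the roles of the two kernels exchanged.

For \eqref{P2}, let $f_t=q_t^\xi-q_t^{-\xi}$ and $\kappa<1$. By \eqref{duh}, Lemma \ref{heat} and \eqref{conv}, $|f_t|\leq C\varepsilon g_t^\kappa$. In the first space variable,
\[
|(\partial_t-L_\xi)f_t|=|\mu_0^{-1}\dv(A_\xi\nabla q_t^{-\xi})|\leq C\varepsilon h^{-1}t^{-1}g_t^\kappa .
\]
On the cylinders used in Lemma \ref{heat}, the interior gradient estimate bounds $\sqrt t\,|\nabla f|$ by $C(\sup|f|+t\sup|(\partial_t-L_\xi)f|)$. Hence $|\nabla_xf_t|\leq C\varepsilon h^{-1}t^{-1/2}g_t^\kappa$ for every $\kappa<1$. Adding \eqref{duh} for the pairs $(\xi,0)$ and $(-\xi,0)$, we get
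\[
(q_\Delta^\xi+q_\Delta^{-\xi}-2q_\Delta^0)(x,y)=-\frac12\int_0^\Delta\!\int_{\re^d}\nabla_zq_u^0(x,z)'A_\xi(z)\nabla_zf_{\Delta-u}(z,y)\,\de z\,\de u .
\]
Now \eqref{P2} follows from \eqref{conv} and $\int_0^\Delta\{u(\Delta-u)\}^{-1/2}\de u=\pi$.
\end{proof}

\begin{lemma}\label{chi}
Let $\xi$ be uniform on $[-1,1]^K$, and let $\mathcal Z_\xi$ be the likelihood ratio of $X_0,\dots,X_n$ for $L_\xi$ against $L_0$. If $h^{-1}\leq2k_0$ and $n\eta^2h^{d/2}\leq\vartheta^2$, then
\[
E_0\big[(E_\xi\mathcal Z_\xi)^2\big]\leq\exp\{C\vartheta^4+o(1)\},
\]
where $E_\xi$ denotes the average over $\xi$.
\end{lemma}

\begin{proof}
Let $\Psi_\xi=q_\Delta^\xi/q_\Delta^0-1$. We regard it as an element of the $L^2$-space $\mathbb H$ of the null law of $(X_0,X_1)$. By Lemma \ref{heat}, $(g_\Delta^{3/4})^2/q_\Delta^0\leq Cg_\Delta^{1/4}$, and this kernel has bounded integrals in each variable. Lemma \ref{pert}, the Cauchy--Schwarz inequality and the two properties of the $w_l$ give
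\begin{equation}\label{lip}
\|\Psi_\xi-\Psi_{\tilde\xi}\|_{\mathbb H}\leq C\eta h^{d/2}|\xi-\tilde\xi|,\qquad\|\Psi_\xi\|_{\mathbb H}\leq C\eta,\qquad\|E_\xi\Psi_\xi\|_{\mathbb H}\leq C\varepsilon^2h^{-1}.
\end{equation}
Since $\eta\geq\varepsilon h^2/C$, the hypotheses, $A_1$ and \eqref{hor} imply
\begin{equation}\label{small}
n\varepsilon^4h^{-2}\leq Ch^{2s-6-d/2}\to0,\qquad\frac{\eta^2}\Delta+\frac{n\eta^4}\Delta\leq\frac{Ch^{-d}}{n\Delta}\to0 .
\end{equation}

Fix $\xi$ and $\tilde\xi$. We work in $L^2(\mathbb T^d,\mu_0)$, with norm $\|\cdot\|_\mu$. By the Markov property,
\[
E_0[\mathcal Z_\xi\mathcal Z_{\tilde\xi}]=\int(\mathcal K^n1)\mu_0,\qquad\mathcal K=\mathcal K_0+\mathcal R,\qquad\mathcal K_0=P_\Delta^\xi+P_\Delta^{\tilde\xi}-P_\Delta^0,
\]
where $\mathcal R$ has the kernel $q^0_\Delta\Psi_\xi\Psi_{\tilde\xi}$. By \eqref{P1} and Schur's test, $\|\mathcal R\|\leq C\eta^2$. Moreover $\int(\mathcal R1)\mu_0=J$, where $J=\langle\Psi_\xi,\Psi_{\tilde\xi}\rangle_{\mathbb H}$.

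The operator $\mathcal K_0$ fixes constants and preserves centred functions. We claim that its norm on centred functions is at most $1-\Delta/C$. Let $f$ be centred, $f_t^\xi=P_t^\xi f$ and $E=\int_0^\Delta\|\nabla f_t^0\|_\mu^2\de t$. The energy inequality for
\[
(\partial_t-L_\xi)(f^\xi-f^0)=(2\mu_0)^{-1}\dv(A_\xi\nabla f^0)
\]
gives $\int_0^\Delta\|\nabla(f_t^\xi-f_t^0)\|_\mu^2\de t\leq C\varepsilon^2E$. The function $\tilde f=f^\xi+f^{\tilde\xi}-f^0$ starts from $f$ and solves
\[
(\partial_t-L_0)\tilde f=(2\mu_0)^{-1}\dv(A_\xi\nabla f^\xi+A_{\tilde\xi}\nabla f^{\tilde\xi}).
\]
Its energy identity yields $\|\mathcal K_0f\|_\mu^2\leq\|f\|_\mu^2-E/C+C\varepsilon E$. By $F_2$,
\[
E\geq C^{-1}\big(\|f\|_\mu^2-\|P^0_\Delta f\|_\mu^2\big)\geq C^{-1}\Delta\|f\|_\mu^2 .
\]
Since $\varepsilon\to0$, the claim follows.

Decompose the space into constants and centred functions, and recall that $\eta^2=o(\Delta)$. The norm of $\mathcal K$ is at most the largest eigenvalue of
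\[
\begin{pmatrix}1+J&C\eta^2\\C\eta^2&1-\Delta/C\end{pmatrix},
\]
which is at most $1+J+C\eta^4/\Delta$. By \eqref{small}, $E_0[\mathcal Z_\xi\mathcal Z_{\tilde\xi}]\leq\exp\{nJ+o(1)\}$, uniformly in $\xi,\tilde\xi$.

The uniform law on the cube is the image of the standard Gaussian law under a contraction. By Gaussian concentration, $E_\xi e^F\leq\exp\{E_\xi F+\operatorname{Lip}(F)^2/2\}$ for Lipschitz $F$. We apply this first in $\xi$ and then in an independent copy $\tilde\xi$. By \eqref{lip},
\[
E_\xi E_{\tilde\xi}\,e^{nJ}\leq\exp\big\{n\|E_\xi\Psi_\xi\|_{\mathbb H}^2+Cn^2\eta^4h^d\big\}.
\]
The first term in the exponent tends to zero by \eqref{small}, and the second is at most $C\vartheta^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Suppose that the conclusion of Lemma \ref{chi} holds. The average power of any level $\alpha$ test is then at most $\alpha+(e^{C\vartheta^4}-1)^{1/2}+o(1)$. Also $|\xi|^2\geq K/4$ with probability tending to one. For small $\vartheta$ and large $n$, some $\xi$ with $|\xi|^2\geq K/4$ therefore has power at most $\alpha+\beta$.

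For the diffusion matrix, take $h=1/\lceil k_c\rceil$, with case (I) if $d=1$ and case (II) if $d\geq2$. Then $r=a$, and \eqref{levels} gives $n\eta^2h^{d/2}\leq\vartheta^2$. Lemma \ref{chi} and \eqref{sep} prove the assertion.

For the drift, take $h=1/\lceil k_b\rceil$. If $n\Delta^{p_*}\geq1$, we use case (I) for $d=1$ and case (III) for $d\geq2$. Then
\[
n\eta^2h^{d/2}\leq\vartheta^2nh^{2s+2+d/2}/\Delta\leq\vartheta^2,
\]
and we conclude in the same way.

It remains to treat the drift when $n\Delta^{p_*}<1$. With $T=n\Delta$, we now have $Th^{2s-2+d/2}\leq1$. We prove the stronger statement in which the whole path on $[0,T]$ is observed. Fix a nonzero vector field $B\in C_c^\infty((0,1)^d)$, divergence free if $d\geq2$. Keep $c=c_0$, and add to $b_0$ the periodic field
\[
B_\xi(x)=\frac{\vartheta h^{s-1}}{\mu_0(x)}\sum_l\xi_lB\Big(\frac{x-x_l}h\Big).
\]
These alternatives belong to $\Theta$ for small $\vartheta$, and $\|B_\xi\|\geq\vartheta h^{s-1}/C$ when $|\xi|^2\geq K/4$.

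For the drifts $b_0+B_\xi$ and $b_0+B_\xi+B_{\tilde\xi}$, the invariant density is $\mu_0$ if $d\geq2$. If $d=1$, it is $\mu_0+O(h^{s-1})$ uniformly, as one sees by solving $(c_0\mu)'-2b\mu=\text{const}$. We may thus start all the processes from $\mu_0$, at the cost of $o(1)$ in total variation.

Let $\mathcal Z_\xi$ now denote the Girsanov density, and let $U=B_\xi'c_0^{-1}B_{\tilde\xi}$. Then
\[
E_0[\mathcal Z_\xi\mathcal Z_{\tilde\xi}]=\tilde E\exp\int_0^TU(X_t)\de t,
\]
where $\tilde E$ refers to the drift $b_0+B_\xi+B_{\tilde\xi}$, with invariant density $\tilde\mu$. If $\int f^2\tilde\mu=1$, the Poincar\'e inequality gives
\[
\int Uf^2\tilde\mu-\frac12\int\nabla f'c_0\nabla f\,\tilde\mu\leq\int U\tilde\mu+C\|U\|_\infty\|\nabla f\|-C^{-1}\|\nabla f\|^2\leq\int U\tilde\mu+C\|U\|_\infty^2 .
\]
This bounds the growth rate of the Feynman--Kac semigroup in $L^2(\tilde\mu)$. Hence
\[
E_0[\mathcal Z_\xi\mathcal Z_{\tilde\xi}]\leq(1+o(1))\exp\Big\{T\int U\tilde\mu+CT\|U\|_\infty^2\Big\}.
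\]
We have $T\|U\|_\infty\leq Ch^{-d/2}$ and $\|U\|_\infty\leq Ch^{2s-2}$. The last term in the exponent is therefore $o(1)$, and so is the effect of replacing $\tilde\mu$ by $\mu_0$. Finally, the bumps have disjoint supports, so that $T\int U\mu_0=\sum_la_l\xi_l\tilde\xi_l$ with $|a_l|\leq C\vartheta^2h^{d/2}$. Averaging over $\xi$ and $\tilde\xi$ gives again the bound $\exp\{C\vartheta^4+o(1)\}$, and the first paragraph applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rev}]
Constants may now depend on $\Delta$. Assumption $A_4$ holds, and $n\Delta^{p_*}\geq1$ for large $n$.

The fields (I) and (II) are symmetric, so the corresponding $L_\xi$ are reversible. Case (I) can be used for the drift in every dimension. The lower bounds thus follow from the previous proof.

Finite combinations of eigenfunctions of $L_0$ are dense in $C^2(\mathbb T^d)$. By compactness there are eigenfunctions $u_1,\dots,u_N$, with eigenvalues $\Lambda_1,\dots,\Lambda_N$, such that at every $x$ the pairs $(\nabla u_l(x),\nabla^2u_l(x))$ span the space of all pairs formed by a vector and a symmetric matrix. The entries of $\delta b$ and $\delta c$ are then linear combinations, with fixed smooth coefficients, of the functions $F_l=(L_\theta-L_0)u_l$. By \eqref{mult},
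\[
\|\delta b\|_{k,2}+\|\delta c\|_{k,2}\leq C\sum_l\|F_l\|_{k,2}.
\]
With the new $Y_i$ we have $y_\theta=(P_\Delta^\theta u_l)_{l\leq N}$, and the $l$-th component of $\delta y$ is
\[
P_\Delta^\theta u_l-e^{\Lambda_l\Delta}u_l=\varphi_l(L_\theta)F_l,\qquad\varphi_l(z)=\int_0^\Delta e^{\Lambda_l(\Delta-t)+zt}\de t .
\]
On $(-\infty,0]$ we have $\varphi_l(z)\asymp(1-z)^{-1}$. For $\theta\in\Theta_{\rm rev}$, elliptic regularity gives $\|(1-L_\theta)^{i/2}f\|\asymp\|f\|_{H^i}$ for integers $0\leq i\leq\tau+2$. The adjoint of $L_\theta$ in $L^2(\de x)$ is $L^*=\mu_\theta L_\theta\mu_\theta^{-1}$. By the spectral theorem and $F_2$, the operator $\varphi_l(L^*)^{-1}$ is bounded from $H^{i+2}$ to $H^i$ for $0\leq i\leq\tau$, uniformly in $\theta$.

It follows that $N_0(\varphi_l(L^*)^{-1}\phi)\leq CN_2(\phi)$ for all $k\geq1$. By duality, $\|F_l\|_{k,2}\leq C\|\delta y\|_{k,0}$. This proves the right inequality in \eqref{eqstab} for the new $y_\theta$. Since $Y_i$ is bounded and $\Delta$ is fixed, the covariance estimate gives $S_k\leq C\nu_k$ directly. The rest of the proof of Theorem \ref{upper} applies without change.
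\end{proof}

\end{document}
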